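# Regular Dominance Criteria for Imprecise Probabilities Need Quadratically Many Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Finetti showed that determinate forecasts for $m$ events are coherent exactly when no rival has a smaller Brier score in every possible state. We determine what an analogue for lower and upper forecasts requires. In place of a score we allow any transitive accuracy ranking that depends only on the realized truth values, and we let the forecaster report other numbers besides the intervals. We ask that dominance be *regular*: either incoherent reports can be improved by continuous small corrections, or the rankings are convex.

With six or more events, no regular criterion of coherence operates on the $2m$ endpoints alone. The least number of real coordinates for which one exists is $(1+o(1))m^2$. With $2m^2$ coordinates we give a lexicographic Brier score, with non-standard tiers, that characterizes coherence and is also strictly proper under Γ-*Maximin* applied tier by tier. For unconditional forecasts and regular criteria, this settles a question of Seidenfeld, Schervish and Kadane. On the endpoints alone, a partially ordered score characterizes the weaker condition of avoiding sure loss.

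**Keywords.** Brier score, coherence, dominance, Γ-*Maximin*, lower probability, topological Radon theorem.

## 1. Introduction

De Finetti [3] gave two decision-theoretic foundations for subjective probability. Prices are *coherent*$_1$ when they are immune to a Book. Forecasts are *coherent*$_2$ when no rival forecasts have a better Brier score in every state. The two criteria agree, although Brier score makes no reference to the logical relations among the events. Brier score is also strictly proper, so one device both justifies the probability calculus and elicits the forecaster's probabilities.

The first criterion extends to Imprecise Probabilities (IP) through separate buying and selling prices [21, 22]. Seidenfeld, Schervish and Kadane [19] set out to extend the second. They obtained a dominance criterion relative to a class of rival models and an ordering by imprecision. They showed that no continuous real-valued score is strictly proper for interval forecasts, and they found a lexicographic score that is. Their dominance criterion and their elicitation method use different scores, and they asked whether lexicographic scoring can supply both at once.

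Later work has addressed the two halves of this problem. On elicitation, see [5, 17, 20]. On accuracy, Mayo-Wilson and Wheeler [15], Schoenfield [18], and Berger and Das [2] derive further negative results from axioms about how accuracy is measured. The proposed remedies include giving up numerical scores and giving up strict propriety; see [15]. Konek [11] develops scores under which a chosen IP model is admissible, with the score depending on the model. These results leave open whether a single standard of accuracy, of some more liberal kind, has exactly the coherent IP-forecasts as its undominated ones.

We show that there is an obstacle which does not depend on numerical values, propriety or additivity. Under a regularity condition, if a report consisting of $d$ real numbers is undominated, then at most $d+1$ states are each indispensable to its being so. The coherence of $m$ intervals, by contrast, can depend on each of about $m^2$ states. Intervals therefore have too few coordinates. Once enough coordinates are supplied, de Finetti's theory can be recovered together with its incentive property.

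Section 2 sets out the two criteria. Section 3 proves the impossibility for six events and finds the required dimension asymptotically. Section 4 gives the unified lexicographic score. Section 5 examines how much can be done with intervals alone, and Section 6 lists what remains open.

## 2. Two criteria for IP-coherence

### 2.1 IP-coherence₁

Fix events $E_1,\dots,E_m$. A *state* is a vector $x\in\{0,1\}^m$ of truth values. The logical relations among the events are given by the non-empty set $\Omega\subseteq\{0,1\}^m$ of possible states. As $P$ ranges over the probabilities on $\Omega$, the vector $(P(E_1),\dots,P(E_m))$ ranges over the convex hull $\operatorname{conv}\Omega$.

An *IP-forecast* $\mathcal F$ assigns an interval $[l_i,u_i]\subseteq[0,1]$ to each $E_i$. It is *determinate* if $l_i=u_i$ for all $i$. A probability $P$ *agrees* with $\mathcal F$ if $l_i\le P(E_i)\le u_i$ for all $i$. We take the standard equivalents of the betting criteria [22, Section 3.3] as definitions.

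*Definition*: $\mathcal F$ *avoids sure loss* on $\Omega$ if some probability on $\Omega$ agrees with it. It is *IP-coherent*$_1$ on $\Omega$ if each of its $2m$ endpoints is attained by some probability on $\Omega$ that agrees with it.

Both properties persist when $\Omega$ is enlarged. The *envelope* of a finite set of vectors in $[0,1]^m$ is the IP-forecast formed by their coordinatewise minima and maxima. Thus $\mathcal F$ is IP-coherent$_1$ on $\Omega$ if and only if it is the envelope of $2m$ points of $\operatorname{conv}\Omega$, not necessarily distinct.

One elementary consequence of IP-coherence$_1$ will be needed. For $i\ne j$,

$$\text{if } E_i \text{ and } E_j \text{ are incompatible on } \Omega, \text{ then } u_i+l_j\le 1. \tag{1}$$

To see this, take an agreeing $P$ with $P(E_i)=u_i$.

### 2.2 IP-coherence₂

*Definition*: A *scheme* of dimension $d$ for $m$ events consists of:

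- a set $R\subseteq\mathbb R^d$ of *reports*;
- for each report, an IP-forecast that it *announces*;
- for each $x\in\{0,1\}^m$, a transitive relation $\prec_x$ on $R$.

Read $s\prec_x r$ as "$s$ is more accurate than $r$ when $x$ obtains." Report $s$ *dominates* $r$ on $\Omega$ if $s\prec_x r$ for every $x\in\Omega$. An IP-forecast is *IP-coherent*$_2$ on $\Omega$ if it is announced by some report that is undominated on $\Omega$. In an *interval scheme* the reports are just the IP-forecasts, so that $d=2m$.

A score with values in any partially ordered set induces such relations. This includes real, lexicographic and set-valued scores.

*Note*: The relation $\prec_x$ does not depend on $\Omega$. This is an ordinal form of Joyce's [9] extensionality, and Brier score satisfies it. Without it one could simply rank the coherent forecasts above the incoherent ones. The criterion in [19, Section 3] is of a different kind, since its class of permitted rivals is defined using $\Omega$.

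*Definition*: A report $r$ is *gradually dominated* on $\Omega$ if there are a neighborhood $U$ of $r$ in $R$ and a continuous map $\rho:U\times[0,1]\to R$ such that, for each $s\in U$,

$$\rho(s,0)=s,\qquad \rho(s,t)\text{ dominates } s \text{ on }\Omega\ \text{ for } 0<t\le1 .$$

A scheme is *convex* if every set $\{s:s\prec_x r\}$ is convex. A report is *regularly dominated* on $\Omega$ if it is gradually dominated on $\Omega$, or if it is dominated on $\Omega$ and the scheme is convex.

*Example* 1: Let $\pi$ be the Euclidean projection onto a closed convex set $C$, and let $q\notin C$. For $v\in C$ we have $\|v-\pi q\|^2\le\|v-q\|^2-\|q-\pi q\|^2$. By convexity of the norm,

$$\|v-(q+t(\pi q-q))\|<\|v-q\|\qquad(v\in C,\ 0<t\le1). \tag{2}$$

Since $\pi$ is continuous, taking $C=\operatorname{conv}\Omega$ shows that dominance in de Finetti's theorem is gradual.

Convexity holds whenever $R$ is convex and the score has finitely many convex real components, ordered lexicographically or coordinatewise. In particular it holds for the lexicographic IP-Brier score of [19]. ◊

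*Definition*: A scheme is a *regular criterion* of IP-coherence if, for every $\Omega$:

(A) each forecast that is IP-coherent$_1$ on $\Omega$ is announced by some report undominated on $\Omega$;

(B) each report whose forecast is not IP-coherent$_1$ on $\Omega$ is regularly dominated on $\Omega$.

Under a regular criterion the two senses of IP-coherence coincide. Some regularity is needed if this coincidence is to have any content, as the next example shows.

*Example* 2: By cardinality, the IP-forecasts can be put in bijection with the pairs $(a,\tau)$, where $a$ is real and $\tau$ is a finite sequence of sets of states. Define the $\Omega$-*successor* of a forecast by appending $\Omega$ to its sequence. Put $\mathcal G\prec_x\mathcal F$ if $\mathcal G$ is reached from $\mathcal F$ in one or more steps, each passing from a forecast that is IP-incoherent$_1$ on some $\Omega'\ni x$ to its $\Omega'$-successor.

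These relations are transitive, and a forecast that is IP-incoherent$_1$ on $\Omega$ is dominated by its $\Omega$-successor. Conversely, suppose that $\mathcal G$ dominates $\mathcal F$ on $\Omega$. Only one chain of successors leads from $\mathcal F$ to $\mathcal G$, so its first step uses a set $\Omega'\supseteq\Omega$. Hence $\mathcal F$ is IP-incoherent$_1$ on $\Omega$. The same coding would vindicate any norm whatever that persists when $\Omega$ is enlarged. ◊

## 3. The dimension of a regular criterion

This section has two results. The first says that regular dominance among intervals cannot enforce even condition (1) without rejecting a coherent forecast.

**Proposition 1**: Let $m\ge6$. No interval scheme has both of the following properties for every $\Omega$:

- each forecast that is IP-coherent$_1$ on $\Omega$ is undominated on $\Omega$;
- each forecast that violates (1) on $\Omega$ is regularly dominated on $\Omega$.

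In particular, no interval scheme for six or more events is a regular criterion of IP-coherence.

The second says how much more must be reported. Let $D(m)$ be the least dimension of a regular criterion for $m$ events.

**Proposition 2**: Let $m\ge6$, and let $k$ be the least even integer with $k\ge1+\log_2m$. Then

$$(m-k)(m-k-1)-1\ \le\ D(m)\ \le\ m^2+4m+1 .$$

Hence $D(m)=m^2+O(m\log m)$.

Counting the coordinates of a report follows the study of elicitation complexity [12], although no incentive requirement is imposed here. Both lower bounds rest on one lemma.

**Lemma 1**: In a scheme of dimension $d$, let $r$ be undominated on $\Omega$. Let $x^1,\dots,x^N$ be distinct states of $\Omega$ such that $r$ is regularly dominated on each $\Omega\setminus\{x^j\}$. Then $N\le d+1$.

For convex schemes this is the Helly-type argument familiar in multicriteria optimization; see [4]. For gradual dominance we use the following theorem of Bajmóczy and Bárány [1].

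*Topological Radon Theorem*: For every continuous map from a $(d+1)$-dimensional simplex into $\mathbb R^d$, there are two disjoint faces whose images intersect.

*Proof of Lemma 1*: Suppose otherwise, and retain exactly $N=d+2$ of the indices. For $\delta>0$ let

$$T=\Big\{t\in[0,\infty)^N:\ \sum_j t_j=\delta\Big\},$$

a simplex of dimension $d+1$. For a suitable $\delta$ we construct a continuous map $\Phi:T\to\mathbb R^d$ such that

$$\Phi(t)\prec_x r\quad\text{for every } x\in\Omega\setminus\{x^j:t_j>0\}. \tag{3}$$

If the scheme is convex, choose $s_j$ dominating $r$ on $\Omega\setminus\{x^j\}$. Take $\delta=1$ and $\Phi(t)=\sum_jt_js_j$. For $x$ as in (3), each $s_j$ with $t_j>0$ lies in the convex set $\{s:s\prec_x r\}$. So does $\Phi(t)$.

If the scheme is not convex, then $r$ is gradually dominated on each $\Omega\setminus\{x^j\}$, by a map $\rho_j$. Let $U$ be a neighborhood of $r$ on which all these maps are defined. Apply the corrections one after another:

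$$s_0=r,\qquad s_j=\rho_j(s_{j-1},t_j),\qquad \Phi(t)=s_N .$$

At $t=0$ every $s_j$ equals $r$. By continuity and induction on $j$, there is a $\delta>0$ such that all the $s_j$ are defined, continuous, and in $U$ for $t\in[0,\delta]^N$.

Now take $t\in T$ and $x$ as in (3). If $t_j=0$, then $s_j=s_{j-1}$. If $t_j>0$, then $x\ne x^j$, so $s_j\prec_x s_{j-1}$. At least one $t_j$ is positive, so transitivity gives (3).

In either case, the Radon theorem supplies $t,t'\in T$ with disjoint supports and $\Phi(t)=\Phi(t')$. Each $x\in\Omega$ is covered by (3) for at least one of $t$ and $t'$. So the common value dominates $r$ on all of $\Omega$, a contradiction. □

### 3.1 Proof of Proposition 1

*Example* 3: A committee of two is chosen from $m\ge3$ candidates. The first member is drawn by a fair lottery. Nothing is known about how the second is selected. Let $E_i$ be the event that candidate $i$ serves. Then $\Omega$ consists of the $\binom m2$ states with exactly two ones. Let $\mathcal F$ assign $[1/m,1]$ to every event.

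Every rule for selecting the second member yields a probability that agrees with $\mathcal F$. A rule that selects $i$ whenever possible gives $P(E_i)=1$. A rule that never selects $i$ gives $P(E_i)=1/m$. So $\mathcal F$ is IP-coherent$_1$ on $\Omega$.

Now rule out one committee, $\{i,j\}$. Then $E_i$ and $E_j$ are incompatible, while $u_i+l_j=1+1/m$. So $\mathcal F$ violates (1) on $\Omega\setminus\{x\}$ for every $x\in\Omega$. ◊

If an interval scheme had both properties in Proposition 1, Lemma 1 applied to this example would give $\binom m2\le2m+1$. That inequality fails for all $m\ge6$. □

*Note*: With $m=6$ the proof uses only a fifteen-state space and its fifteen subsets that omit one state. The accuracy relations may be designed especially for this problem, provided that they stay the same when a committee is ruled out. Also, the intervals in Example 3 come from a belief function. So narrowing the target class from IP-coherent$_1$ forecasts to belief functions does not avoid the result.

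### 3.2 Proof of Proposition 2

For the lower bound we modify Example 3 so that each *ordered* pair contributes an indispensable state. A few determinate forecasts serve to distinguish the two orders.

Put $n=m-k$, so that $2\le n\le2^{k-1}$. Call the events $A_1,\dots,A_n,Z_1,\dots,Z_k$. Write a state as $(S,\zeta)$, where $S$ is the set of indices of the true $A$'s, and $\zeta\in\{-1,1\}^k$ has $\zeta_a=1$ just when $Z_a$ is true.

Choose distinct vectors $\sigma^1,\dots,\sigma^n\in\{-1,1\}^k$, all with first coordinate $1$. For each ordered pair $i\ne j$ there is a $\zeta^{ij}\in\{-1,1\}^k$ with

$$\sigma^i\cdot\zeta^{ij}=0,\qquad \sigma^j\cdot\zeta^{ij}<0. \tag{4}$$

To see this, let $I$ be the set of coordinates where $\sigma^i$ and $\sigma^j$ agree, and $J$ the set where they differ. Both are non-empty. Their sizes have the same parity, because $k$ is even. Let $\gamma=1$ if the sizes are odd, and $\gamma=2$ if they are even. Choose the signs of $\zeta^{ij}$ so that

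$$\sum_{a\in I}\sigma^i_a\zeta^{ij}_a=-\gamma,\qquad \sum_{a\in J}\sigma^i_a\zeta^{ij}_a=\gamma .$$

The two products in (4) are then $0$ and $-2\gamma$.

Let $\Omega$ consist of the states

$$x^{ij}=(\{i,j\},\zeta^{ij}),\qquad y^{ij}=(\{i\},-\zeta^{ij})\qquad(i\ne j).$$

By (4), $x^{ij}\ne x^{ji}$. So there are $n(n-1)$ distinct states of the first kind. Put $\lambda=1/(2(n-1))$. Let $\mathcal F$ assign $[\lambda,1]$ to each $A_i$ and $[\frac12,\frac12]$ to each $Z_a$.

Define $P_i$ by choosing $j\ne i$ uniformly and then choosing $x^{ij}$ or $y^{ij}$ with equal probability. Then

$$P_i(A_i)=1,\qquad P_i(A_j)=\lambda\ \ (j\ne i),\qquad P_i(Z_a)=\tfrac12 .$$

These probabilities agree with $\mathcal F$ and attain all its endpoints. So $\mathcal F$ is IP-coherent$_1$ on $\Omega$.

Next, suppose that $\mathcal F$ were IP-coherent$_1$ on $\Omega\setminus\{x^{ij}\}$. Some agreeing $P$ on that set would have $P(A_i)=1$. The states that make $A_i$ true have the forms $x^{ih}$, $y^{ih}$ and $x^{hi}$. By (4), the variable $\sigma^i\cdot\zeta$ is zero on the first two kinds and negative on the third. Its expectation is zero, since every $P(Z_a)=\frac12$. Hence $P$ gives no mass to the third kind. Among the first two kinds, only the deleted state $x^{ij}$ makes $A_j$ true. So $P(A_j)=0<\lambda$, a contradiction.

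In a regular criterion, (A) gives a report that announces $\mathcal F$ and is undominated on $\Omega$. By (B), this report is regularly dominated on each $\Omega\setminus\{x^{ij}\}$. Lemma 1 yields $d\ge n(n-1)-1$, which is the lower bound. Appendix 1 constructs a regular criterion of dimension $m^2+4m+1$. □

## 4. An incentive compatible criterion

The scheme of Appendix 1 serves only to show that the lower bound is asymptotically sharp. With about twice as many coordinates we obtain one that also elicits the forecaster's intervals.

A report $W$ is a list of $2m$ determinate forecasts

$$w^{1-},w^{1+},\dots,w^{m-},w^{m+}\in[0,1]^m,$$

which we call *witnesses*. It announces their envelope. The forecaster is free to submit incoherent witnesses. Gilio and Sanfilippo [6] likewise approach interval assessments through the admissibility of determinate ones. Here we also arrange that the score leads the forecaster to choose witnesses that attain the endpoints.

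Let $\varepsilon$ be a positive infinitesimal. Concretely, we use expressions $a+\varepsilon b$ with $a,b$ real. They are compared first by $a$ and then by $b$, and expectations are taken termwise.

*Definition*: The *witness Brier score* has the $2m$ tiers

$$\mathbf b^{i-}(W,x)=(1-x_i)+\varepsilon\|x-w^{i-}\|^2,\qquad \mathbf b^{i+}(W,x)=x_i+\varepsilon\|x-w^{i+}\|^2,$$

listed in any fixed order. Put $W'\prec_xW$ if the score of $W'$ at $x$ is lexicographically smaller than that of $W$.

The terms $1-x_i$ and $x_i$ are taken from [19]. With one event and $\varepsilon=1$, the two tiers are the lower- and upper-Brier scores introduced there.

Let the forecaster's opinion be a non-empty closed convex set $\mathcal P$ of probabilities on $\Omega$. For a given loss, Γ-*Maximin* retains the options whose greatest expected loss over $\mathcal P$ is least. Levi's [13] **E**-*admissibility* retains those that minimize expected loss for some $P\in\mathcal P$. As in [19], a decision rule is applied to the tiers in succession, so each tier has its own worst case. Within a tier, the worst case is taken in the ordering of the values $a+\varepsilon b$.

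**Proposition 3**:

(*3.1*) The witness Brier score is a regular criterion of IP-coherence, of dimension $2m^2$. A report is undominated on $\Omega$ if and only if all its witnesses lie in $\operatorname{conv}\Omega$. Every other report is dominated by an undominated one.

(*3.2*) The score is strictly proper. Under Γ-*Maximin*, or under **E**-*admissibility* followed by Γ-*Maximin*, applied tier by tier, exactly one report is admissible. It announces

$$l_i=\min_{P\in\mathcal P}P(E_i),\qquad u_i=\max_{P\in\mathcal P}P(E_i).$$

*Proof*: Let $c=(\frac12,\dots,\frac12)$. If $P$ has mean vector $p$, expanding the square gives

$$\mathbf E_P\|x-w\|^2=\tfrac m4+\|p-w\|^2-\|p-c\|^2. \tag{5}$$

(*3.1*) Suppose that all witnesses of $W$ lie in $\operatorname{conv}\Omega$, and let $W'\ne W$. Take the first tier in which their witnesses differ, say $w\ne w'$. Choose $P$ on $\Omega$ with mean $w$. By (5), there is an $x\in\Omega$ with $\|x-w\|<\|x-w'\|$. The earlier tiers are tied, so $W\prec_xW'$. Thus $W'$ does not dominate $W$, even weakly.

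Suppose instead that some witness lies outside $\operatorname{conv}\Omega$. It remains outside for all nearby reports. Move that witness along the segment to its projection, leaving the others fixed. By (2), its tier improves at every $x\in\Omega$, and no other tier changes. So $W$ is gradually dominated. Projecting all the witnesses gives a dominating report that is itself undominated.

The IP-coherent$_1$ forecasts are exactly the envelopes of $2m$ points of $\operatorname{conv}\Omega$. So (A) and (B) follow.

(*3.2*) Each tier depends on its own witness only, so the tiers can be solved separately. We treat $\mathbf b^{i-}$; the case of $\mathbf b^{i+}$ is symmetric.

Let $K$ be the compact convex set of mean vectors of $\mathcal P$, and let $L$ be the face of $K$ on which $p_i$ is least. The real part of the expected loss is $1-p_i$, whatever the witness. So the worst case always lies in $L$. By (5), Γ-*Maximin* chooses $w$ to minimize

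$$V(w)=\max_{p\in L}\big(\|p-w\|^2-\|p-c\|^2\big).$$

Let $w^*$ be the projection of $c$ onto $L$. For $p\in L$,

$$\|p-c\|^2\ge\|p-w^*\|^2+\|w^*-c\|^2,$$

so $V(w^*)=-\|w^*-c\|^2$. For any other $w$, taking $p=w^*$ gives

$$V(w)\ge\|w^*-w\|^2+V(w^*)>V(w^*).$$

Hence $w^*$ is the unique solution. (This step is an instance of the minimax property of maximum entropy [7].)

By (5), the **E**-admissible witnesses are exactly the points of $K$. They include $w^*$, so the second decision rule makes the same choice.

All the chosen witnesses lie in $K$. The witnesses $w^{i-}$ and $w^{i+}$ attain the least and greatest $i$-th coordinates of $K$. So their envelope is the stated forecast. □

*Note*: If $\varepsilon$ is a positive real number, the tiers are real-valued and (3.1) holds unchanged. The argument for (3.2) then applies with $K$ in place of $L$ and $c-e_i/(2\varepsilon)$ in place of $c$, where $e_i$ is the $i$-th unit vector. It shows that $w^{i-}$ minimizes $p_i+\varepsilon\|p-c\|^2$ over $K$. Since $0\le\|p-c\|^2\le m/4$, each announced endpoint is within $\varepsilon m/4$ of the true one.

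## 5. Dominance with intervals alone

Proposition 1 leaves room for a criterion of avoiding sure loss. We give one, and then show two respects in which it cannot be improved.

### 5.1 Avoiding sure loss

Let $g_0,g_1:[0,1]\to\mathbb R$ be a continuous strictly proper scoring rule. That is, $pg_1(a)+(1-p)g_0(a)$ is uniquely minimized at $a=p$. Define an interval scheme by putting $\mathcal F'\prec_x\mathcal F$ when

$$\sum_{i=1}^m\max\big\{g_{x_i}(l_i')-g_{x_i}(l_i),\ g_{x_i}(u_i')-g_{x_i}(u_i)\big\}<0. \tag{6}$$

There are $2^m$ ways to select, for each event, whether the lower or the upper forecast is scored. Condition (6) says that $\mathcal F'$ has the smaller total under every selection. So the relation is transitive.

For Brier score, the differences in (6) are the differences in the lower- and upper-Brier scores of [19]. Thus the scores used there for elicitation also yield a dominance criterion, when they are ordered partially.

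**Proposition 4**: Under (6), a forecast that avoids sure loss on $\Omega$ is undominated on $\Omega$. Every other forecast is gradually dominated on $\Omega$.

For determinate forecasts, the corresponding equivalence is in [16].

*Proof*: Let $P$ on $\Omega$ agree with $\mathcal F$, and write $\Delta_i(x_i)$ for the $i$-th term of (6). By propriety, the affine function $p\mapsto p\Delta_i(1)+(1-p)\Delta_i(0)$ is non-negative at $l_i$ and at $u_i$. Hence it is non-negative at $P(E_i)$. So the sum in (6) has non-negative expectation, and it cannot be negative throughout $\Omega$.

Now suppose that no probability on $\Omega$ agrees with $\mathcal F$. The box $B=\prod_i[l_i,u_i]$ is then disjoint from $\operatorname{conv}\Omega$. By separation there is an $\alpha\in\mathbb R^m$ with

$$\alpha\cdot(x-b)>0\qquad(x\in\Omega,\ b\in B). \tag{7}$$

If $\alpha_i>0$ and $u_i=1$, we may replace $\alpha_i$ by $0$, because choosing $b_i=1$ makes the $i$-th term of (7) non-positive. The same holds if $\alpha_i<0$ and $l_i=0$. So we may assume that each interval has room to move in the direction of $\alpha_i$.

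Put $f=g_0-g_1$. For $a<a'$, consider the expected score of $a'$ minus that of $a$. It is an affine function of $p$ with slope $-(f(a')-f(a))$. It is positive at $p=a$ and negative at $p=a'$. Therefore $f$ is strictly increasing, and for some $\xi$ between $a$ and $a'$,

$$g_v(a')-g_v(a)=(f(a')-f(a))(\xi-v)\qquad(v=0,1). \tag{8}$$

By symmetry, (8) also holds for $a'\le a$.

Define $\rho(\mathcal G,t)$ by replacing each endpoint $a$ of the $i$-th interval of $\mathcal G$ with $f^{-1}(f(a)+t\delta\alpha_i)$. For $\mathcal G$ near $\mathcal F$ and small $\delta>0$, this is a well-defined IP-forecast, continuous in $(\mathcal G,t)$.

By (8), each of the $2^m$ totals changes at $x$ by $-t\delta\,\alpha\cdot(x-\xi)$, for a vector $\xi$ close to a corner of $B$. By (7), all these changes are negative for $t>0$ and $x\in\Omega$, once $\delta$ and the neighborhood are small enough. □

### 5.2 Additive comparisons

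Suppose that relations $\prec_x$ on IP-forecasts are given for every number of events. Call them *additive* if:

(i) a comparison $\mathcal G\prec_x\mathcal F$ is preserved when the events are permuted in $\mathcal G$, $\mathcal F$ and $x$ together;

(ii) $\mathcal G\prec_x\mathcal F$ and $\mathcal G'\prec_{x'}\mathcal F'$ imply $(\mathcal G,\mathcal G')\prec_{(x,x')}(\mathcal F,\mathcal F')$ for the concatenated lists.

Summing one penalty function over the events gives additive relations, whatever ordered abelian group the penalties belong to. The relations (6) are also additive, and they satisfy the openness condition in (5.2) below. The next result does not assume regularity.

**Proposition 5**: Suppose that the relations are additive and that, for every $m$ and $\Omega$, all IP-coherent$_1$ forecasts are undominated.

(*5.1*) If some $P$ on $\Omega$ has $l_i<P(E_i)<u_i$ for all $i$, then $\mathcal F$ is undominated on $\Omega$.

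(*5.2*) Suppose also that each set $\{\mathcal F:\mathcal G\prec_x\mathcal F\}$ is open, and that no event is constant on $\Omega$. Then every forecast that avoids sure loss on $\Omega$ is undominated on $\Omega$.

For instance, (5.1) leaves undominated the incoherent assignment of $[0,1]$ and $[\frac14,\frac34]$ to two logically equivalent events.

*Proof*: (*5.1*) Suppose that $\mathcal G$ dominates $\mathcal F$ on $\Omega$. We may take $P$ to be rational. Put $p_i=P(E_i)$, so that $0<p_i<1$. Let $M$ be a large integer such that every $MP(\{x\})$ is an integer.

Form an $m\times M$ array $X$ whose columns list each $x\in\Omega$ exactly $MP(\{x\})$ times. Regard the cells as $mM$ events. Let $\mathcal F^M$ and $\mathcal G^M$ repeat $\mathcal F$ and $\mathcal G$ in every column. By (ii), $\mathcal G^M\prec_X\mathcal F^M$.

Let $\Omega^*$ be the set of all 0–1 arrays with exactly $Mp_i$ ones in row $i$, for each $i$. Each such array arises from $X$ by permutations within rows. These permutations leave $\mathcal F^M$ and $\mathcal G^M$ unchanged. By (i), $\mathcal G^M$ dominates $\mathcal F^M$ on $\Omega^*$.

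But $\mathcal F^M$ is IP-coherent$_1$ on $\Omega^*$ when $M$ is large. Fix a cell in row $i$ and an endpoint $v\in\{l_i,u_i\}$. Put a one in that cell with probability $v$, and distribute the remaining ones of the row uniformly over its other cells. This is possible because $1\le Mp_i\le M-1$. Fill the other rows uniformly.

The chosen cell has probability $v$. Cells in a row $j\neq i$ have probability $p_j$. The other cells of row $i$ have probability $(Mp_i-v)/(M-1)$, which lies in $(l_i,u_i)$ for large $M$. So every endpoint is attained by an agreeing probability. An IP-coherent$_1$ forecast is therefore dominated, contrary to hypothesis.

(*5.2*) Suppose that $\mathcal G$ dominates $\mathcal F$ and that $P$ agrees with $\mathcal F$. By openness, $\mathcal G$ still dominates after each interval of $\mathcal F$ is widened by a small $\eta>0$ on both sides and cut off at $0$ and $1$. Mix $P$ with a small amount of the uniform distribution on $\Omega$. No event is constant, so each resulting probability lies in $(0,1)$, and it differs from $P(E_i)$ by less than $\eta$. It thus lies strictly inside the widened interval. This contradicts (5.1). □

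### 5.3 Complete rankings

The relations (6) leave some pairs of forecasts unranked. The next result shows that this cannot be avoided if dominance is stable under small changes in a determinate forecast. It is an ordinal relative of the results of Lindley [14] and Schoenfield [18], and assumes neither additivity nor propriety.

**Proposition 6**: Consider an interval scheme for three events in which each $\prec_x$ is the strict part of a complete preorder $\preceq_x$. Suppose that, for every $\Omega$ and every determinate $p\notin\operatorname{conv}\Omega$, a single rival dominates on $\Omega$ all the determinate forecasts in some neighborhood of $p$. Then, for some $\Omega$, an IP-coherent$_1$ forecast is dominated.

*Proof*: Suppose not. Let $\mathcal V$ assign $[0,1]$ to each event, and put

$$C_x=\{p\in[0,1]^3:p\preceq_x\mathcal V\}.$$

If $p\in\operatorname{conv}\Omega$, then $\mathcal V$ does not dominate $p$ on $\Omega$. By completeness, $p\in C_x$ for some $x\in\Omega$. So $\operatorname{conv}\Omega\subseteq\bigcup_{x\in\Omega}C_x$ for every $\Omega$.

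The Knaster–Kuratowski–Mazurkiewicz lemma [10] states that finitely many closed sets with this covering property have a common point. So there is a $p^*$ in the closure of every $C_x$.

Let $\Omega_1$ consist of the states with exactly one true event, and $\Omega_2$ of those with exactly two. The forecast $\mathcal V$ is IP-coherent$_1$ on both. Their convex hulls are disjoint, so $p^*\notin\operatorname{conv}\Omega_j$ for some $j$.

Let $\mathcal G$ dominate on $\Omega_j$ all determinate forecasts in a neighborhood of $p^*$. For each $x\in\Omega_j$, choose $p^x\in C_x$ in that neighborhood. Then $\mathcal G\prec_xp^x\preceq_x\mathcal V$. So $\mathcal G$ dominates $\mathcal V$ on $\Omega_j$, a contradiction. □

## 6. Summary

For $m$ events, de Finetti's dominance criterion uses $m$ numbers. Avoiding sure loss has a dominance criterion that uses the $2m$ endpoints (*Proposition* 4). A regular criterion for full IP-coherence needs asymptotically $m^2$ numbers, and that many suffice (*Proposition* 2). The extra dimension is the cost of requiring that every endpoint be attained.

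For unconditional forecasts, the question in [19] about a unified lexicographic theory therefore has two answers. If only intervals are reported, there is no such theory with regular dominance on six or more events (*Proposition* 1), and none with additive comparisons (*Proposition* 5). If the forecaster reports probabilities that witness the endpoints, one lexicographic Brier score gives both the criterion and the elicitation (*Proposition* 3). Its dimension is optimal among regular criteria up to a factor that tends to two.

Three questions remain open.

1) The question in [19] also covers called-off forecasts, including those given null events. Our lower bounds apply to any theory that contains the unconditional case. We have not shown that *Proposition* 3 extends to the elicitation of called-off forecasts.

2) Exact elicitation in *Proposition* 3 uses an infinitesimal within each tier. Real-valued tiers give exact coherence, but only approximate elicitation. Can finitely many real-valued tiers make both exact for every closed convex $\mathcal P$?

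3) What is the least number of events for which no interval scheme is a regular criterion? It is at most six. And is $D(m)=m^2+O(m)$?

## Appendix 1

We prove the upper bound in *Proposition* 2. Halpern and Pucella [8, Theorem 5.1] give a quadratic small-model bound for statements about upper probabilities. We need a version with the right leading constant.

**Lemma 2**: If $\mathcal F$ is IP-coherent$_1$ on $\Omega$, then it is IP-coherent$_1$ on a subset of $\Omega$ with at most $(m+1)^2$ states.

*Proof*: The agreeing probabilities on $\Omega$ form a polytope, and each endpoint is attained at a vertex. Count $l_i$ and $u_i$ as separate endpoints even when they are equal. Choose a minimal family of vertices that together attain all $2m$ endpoints, and let $\kappa$ be its size. By minimality, each member attains an endpoint that no other member attains. So each member attains at most $2m-\kappa+1$ endpoints.

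A vertex $P$ that attains endpoints for exactly $t$ events is supported on at most $t+1$ states. Otherwise its support would carry a non-zero signed measure $\nu$ with total mass zero and with mass zero on each of those $t$ events. Then $P\pm\eta\nu$ would both be agreeing probabilities for small $\eta$, and $P$ would not be a vertex.

The union of the supports of the family therefore has at most $\kappa(2m+2-\kappa)\le(m+1)^2$ states. The forecast $\mathcal F$ is IP-coherent$_1$ on that union. □

Let a report be a triple $(S,\mathcal F,q)$, announcing $\mathcal F$, where:

- $S$ is a set of at most $(m+1)^2$ states;
- $\mathcal F$ is IP-coherent$_1$ on $S$;
- $q$ is a probability vector on $|S|+1$ cells, one for each state of $S$ and one residual cell, and $q$ is positive on each state of $S$.

For fixed $S$, these reports form a bounded subset of $\mathbb R^{2m+|S|}$. There are finitely many choices of $S$. So the pieces can be placed at positive distances from one another in $\mathbb R^d$, where $d=2m+(m+1)^2=m^2+4m+1$.

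Given $S$, let $\chi_x$ be the indicator vector of the cell that contains $x$. Put $(S',\mathcal F',q')\prec_x(S,\mathcal F,q)$ if $S'=S$ and $\|q'-\chi_x\|<\|q-\chi_x\|$. This relation is transitive and does not depend on $\Omega$.

For (A), let $\mathcal F$ be IP-coherent$_1$ on $\Omega$. Choose $S\subseteq\Omega$ by Lemma 2, and let $q$ be uniform on $S$. Since $q$ minimizes its own expected Brier score, the report is undominated on $\Omega$.

For (B), suppose that a report $(S,\mathcal F,q)$ has $\mathcal F$ not IP-coherent$_1$ on $\Omega$. Then $S\not\subseteq\Omega$. So every report with this $S$ has its probability vector outside $C=\operatorname{conv}\{\chi_x:x\in\Omega\}$. On that piece, move $q$ to $q+\frac t2(\pi q-q)$, where $\pi$ projects onto $C$. Positivity on $S$ is preserved, and by (2) the dominance is gradual. □

## Appendix 2

Passing to weak dominance does not remove the quadratic lower bound, provided that the corrections improve steadily.

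Let each $\preceq_x$ be a preorder with strict part $\prec_x$. Say that $s$ *weakly dominates* $r$ on $\Omega$ if $s\preceq_xr$ for all $x\in\Omega$ and $s\prec_xr$ for some $x\in\Omega$.

**Lemma 3**: Let $r\in R\subseteq\mathbb R^d$ not be weakly dominated on $\Omega$, and let $x^1,\dots,x^N$ be distinct states of $\Omega$. Suppose that for each $j$ there is a continuous $\rho_j:U\times[0,1]\to R$, with $U$ a neighborhood of $r$, such that $\rho_j(s,0)=s$ and $\rho_j(s,t')$ weakly dominates $\rho_j(s,t)$ on $\Omega\setminus\{x^j\}$ whenever $t'>t$. Then $N\le3(d+1)$.

*Proof*: Since $\Omega$ is finite, for each $j$ there is a state $y^j\in\Omega\setminus\{x^j\}$ with $\rho_j(r,t)\prec_{y^j}r$ along a sequence $t\downarrow0$. By monotonicity in $t$, this holds for all $t>0$.

Join $j$ to $i$ when $y^j=x^i$. This graph has no loops, and each subgraph has at most as many edges as vertices. So each subgraph has a vertex of degree at most two, and the graph is 3-colorable. If $N>3(d+1)$, it has an independent set $I$ of size $d+2$.

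Carry out the construction in Lemma 1 using only the indices in $I$. The resulting report $\Phi(t)=\Phi(t')$ satisfies $\Phi(t)\preceq_xr$ for all $x\in\Omega$. Let $j$ be the first index with $t_j>0$. That step starts from $r$, so it is a strict improvement at $y^j$. Every later step is at least a weak improvement there, since $y^j\ne x^i$ for $i\in I$. So $\Phi(t)$ weakly dominates $r$ on $\Omega$, a contradiction. □

Applied to the forecast of Section 3.2, Lemma 3 gives $d\ge(1-o(1))m^2/3$ for criteria of this kind. The proof of (3.1) shows that the witness Brier score is one of them.
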